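# Vectorial Ekeland-Type Variational Principle with Prescribed Weights on Bounded Subsets of Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In locally convex spaces, the vectorial Ekeland principle is stated for a family of seminorms carrying positive weights. For the weak topology of a real Banach space we ask whether, on closed bounded sets, a sequence of functionals from the dual unit ball suffices when the positive weights are fixed in advance and decrease to zero. We prove that the answer does not depend on the weights. It is affirmative exactly when the space has a geometric property which we call the graded point of continuity property. This property lies strictly between the Radon–Nikodým property and the point of continuity property. The predual of the James space over a tree with $m_n\ge2$ successors at each node of level $n$ has it if and only if $(m_n)$ is bounded. An equivalent existence theorem for vector equilibrium problems is also obtained.

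## 1. Introduction and Preliminaries

Ekeland's variational principle [1] was carried over to locally convex spaces by Hamel [2] and Qiu [3], among others, and to vector-valued bifunctions by Eshghinezhad and Fakhar [4]. These versions start from seminorms $p_\lambda$ generating the topology and weights $\alpha_\lambda>0$. They produce a point $z$ which is protected against each competitor $x$ by some term $\alpha_\mu p_\mu(x-z)$, with $\mu$ depending on $x$. Since [4] requires only local completeness, it applies to a Banach space with its weak topology. Taking the seminorms $|g|$, $\|g\|\le1$, with weights $1$, one recovers the perturbation by the norm. Our question is the following.

*If weights $\alpha_n\downarrow0$ are prescribed, when can one find functionals $g_n$ in the dual unit ball such that the terms $\alpha_n|g_n(x-z)|$ suffice?*

The earlier results closest to this question are Stegall's principle [5] and the work of Ghoussoub and Maurey [6, 7]; see the survey [8]. Under the Radon–Nikodým property (RNP), Stegall's theorem provides a small linear perturbation on closed bounded sets, so every rate of decay is available. The papers [6, 7] study the weaker point of continuity property (PCP) and optimization on $G_\delta$-sets. We know of no earlier work on prescribed rates beyond the RNP.

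One might expect faster decay to single out smaller classes of spaces. We show that all rates single out the same class, and we describe it geometrically (Theorem 4.2). It is neither the class of RNP spaces nor that of PCP spaces (Theorem 3.3). In particular, arbitrarily fast decay is available in the predual of the James tree space, where Stegall's principle fails. In the predual built on a tree with unbounded branching numbers $m_n$, no prescribed rate is available.

Throughout, $E$ is a real Banach space with closed unit ball $B_E$. Let $\mathcal H_k$ be the family of closed subspaces of codimension at most $k$, including $E$ itself, and let $d_H(x)=\operatorname{dist}(x,H)$. An Auerbach basis of $E/H$ gives, for each $H\in\mathcal H_k$, functionals $g_1,\dots,g_k\in B_{E^*}$ such that

$$d_H\le |g_1|+\dots+|g_k|. \tag{1.1}$$

The Gelfand numbers of a continuous seminorm $p$ are

$$c_n(p)=\inf_{H\in\mathcal H_{n-1}}\ \sup\{p(x):x\in H\cap B_E\}. \tag{1.2}$$

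Recall that $E$ has the RNP if every nonempty bounded set has slices of arbitrarily small diameter. It has the PCP if every nonempty bounded set has nonempty relatively weakly open subsets of arbitrarily small diameter.

**Definition 1.1.** Let $\delta>0$. A *$\delta$-cascade* is a sequence $A_1\supset A_2\supset\cdots$ of nonempty bounded subsets of $E$ such that, for all $k$, $a\in A_k$ and $H\in\mathcal H_k$, there is $b\in A_{k+1}$ with

$$b-a\in H,\qquad \|b-a\|\ge\delta. \tag{1.3}$$

It is *full* if this holds for every closed $H$ of finite codimension. We say that $E$ has the *graded point of continuity property* (GPCP) if it contains no $\delta$-cascade for any $\delta>0$.

The GPCP is clearly invariant under isomorphisms and inherited by closed subspaces.

**Lemma 1.2.**

(i) *If $(A_j)$ is a $\delta$-cascade, $a\in A_k$ and $H\in\mathcal H_k$, then $(A_{j+k}\cap(a+H))_{j\ge1}$ is a $\delta$-cascade. It is full if $(A_j)$ is.*

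(ii) *$E$ has the PCP if and only if it contains no full cascade.*

(iii) *The RNP implies the GPCP, and the GPCP implies the PCP.*

*Proof.* (i) Repeated use of (1.3) shows that the sets are nonempty. For $H'\in\mathcal H_j$, apply (1.3) to $H\cap H'\in\mathcal H_{j+k}$. The full case is the same.

(ii) In a full $\delta$-cascade, every nonempty relatively weakly open subset of $A_1$ has diameter at least $\delta$.

Conversely, suppose that all such subsets of a nonempty bounded set $A$ have diameter greater than $4\delta$. Put $U=\{a+u:a\in A,\ \|u\|<\delta\}$. Let $a+u\in U$, and let $H$ be closed of finite codimension. Since $d_H$ is weakly continuous, some $b\in A$ satisfies $d_H(b-a)<\delta-\|u\|$ and $\|b-a\|>2\delta$. Choose $h\in H$ with $\|h-(b-a)\|<\delta-\|u\|$. Then $a+u+h\in U$ and $\|h\|>\delta$. So the constant sequence $U$ is a full cascade.

(iii) Applying (1.3) to $H=\ker g$ shows that every slice of the first set of a $\delta$-cascade has diameter at least $\delta$. The second implication follows from (ii). □

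Let $Y$ be a locally convex space ordered by a closed convex cone $C\ne Y$, and fix $e\in\operatorname{int}C$. Given $f:X\times X\to Y$, the vector equilibrium problem (VEP) asks for $\bar x\in X$ with $f(\bar x,y)\notin-\operatorname{int}C$ for all $y\in X$. We use the Gerstewitz function $\xi_e(y)=\inf\{r:y\le_C re\}$.

**Lemma 1.3** (see [4, Lemma 1.2]). *The function $\xi_e$ is real-valued, monotone and subadditive. Moreover, $\xi_e(y)\le r$ if and only if $y\le_C re$, and $\xi_e(y)<0$ if and only if $y\in-\operatorname{int}C$.*

## 2. Vectorial Ekeland-Type Variational Principle with Prescribed Weights

From now on, $\alpha_1\ge\alpha_2\ge\cdots>0$ is a given sequence tending to zero. In this section $X\subset E$ is nonempty, closed and bounded. We consider the following assumptions on $f:X\times X\to Y$.

- (A1) $f(x,x)=0$ for all $x\in X$.
- (A2) $f(x,z)\le_C f(x,y)+f(y,z)$ for all $x,y,z\in X$.
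- (A3) Each function $f(x,\cdot)$ is $C$-bounded from below.
- (A4) The set $\{y\in X:f(x,y)\le_C re\}$ is closed for all $x\in X$ and $r\in\mathbb R$.

These are the first four assumptions of [4] for the weak topology, whose locally closed sets are exactly the norm closed sets.

We begin with a scalar result. The summation of successive perturbations is the familiar scheme of Borwein and Preiss [9]. The additional issue here is that the size and the rank of each perturbation are both fixed beforehand.

**Lemma 2.1.** *Let $E$ have the GPCP, let $\phi:X\to\mathbb R$ be lower semicontinuous and bounded below, and let $t_k>0$ with $\sum t_k<\infty$. Then there are $z\in X$ and $H_k\in\mathcal H_k$ such that*

$$\phi(x)+\sum_k t_kd_{H_k}(x-z)>\phi(z),\qquad \forall x\in X\setminus\{z\}. \tag{2.1}$$

*Proof.* By a function of *stage* $k$ we mean an expression

$$\psi=\phi+\sum_{j<k}t_jd_{H_j}(\cdot-x_j),\qquad H_j\in\mathcal H_j,\ x_j\in X.$$

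An *extension* of $\psi$ is obtained by appending finitely many further terms, possibly none. Write $L(\psi,\eta)=\{x\in X:\psi(x)<\inf\psi+\eta\}$.

We claim that for each $\psi$, of stage $m$ say, and each $\delta>0$, there are an extension $\chi$ and $\eta>0$ with $\operatorname{diam}L(\chi,\eta)\le\delta$.

Suppose not. Put $r_k=2^{-k-2}\delta$ and $\eta_k=t_kr_k/2$. For $k\ge m$, let $D_k$ consist of all points $x+u$ such that $\|u\|\le\sum_{j<k}r_j$ and $x\in L(\chi,\eta_k)$ for some extension $\chi$ of $\psi$ of stage $k$.

Take such $x,u,\chi$ and $H\in\mathcal H_k$, and put $\chi'=\chi+t_kd_H(\cdot-x)$. By our supposition, there is $y\in L(\chi',\min\{\eta_k,\eta_{k+1}\})$ with $\|y-x\|>\delta/2$. Since $\chi'(x)=\chi(x)$,

$$t_kd_H(y-x)=\chi'(y)-\chi(y)<\chi(x)+\eta_k-\inf\chi<2\eta_k. \tag{2.2}$$

Hence some $h\in H$ satisfies $\|h-(y-x)\|<r_k$. Then $\|h\|\ge\delta/4$ and

$$x+u+h=y+\bigl(u+h-(y-x)\bigr)\in D_{k+1}.$$

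Thus the sets $A_k=\bigcup_{j\ge\max\{k,m\}}D_j$ form a $\delta/4$-cascade. This contradiction proves the claim.

Starting from $\phi$, we now obtain successive extensions $\psi_n$ and numbers $\theta_n>0$ with $\operatorname{diam}L(\psi_n,\theta_n)\le1/n$. Appending terms with $H_j=E$ does not change the function. So, before passing to $\psi_{n+1}$, we may arrange that the stage $k_n$ of $\psi_n$ satisfies $k_n>n$ and $\operatorname{diam}X\cdot\sum_{j\ge k_n}t_j\le\theta_n/2$.

The function $\Psi=\phi+\sum_kt_kd_{H_k}(\cdot-x_k)$ is lower semicontinuous, and $\psi_n\le\Psi\le\psi_n+\theta_n/2$. Therefore $L(\Psi,\theta_n/2)\subset L(\psi_n,\theta_n)$. Every minimizing sequence of $\Psi$ is thus Cauchy, and $\Psi$ has a unique minimizer $z$. Finally,

$$d_{H_k}(x-x_k)-d_{H_k}(z-x_k)\le d_{H_k}(x-z),$$

so $\Psi(x)>\Psi(z)$ gives (2.1). □

**Theorem 2.2.** *Let $E$ have the GPCP and let $f$ satisfy (A1)–(A4). If $x_0\in X$ does not solve the VEP, then for every $\varepsilon>0$ there are $z\in X$ and $g_1,g_2,\ldots\in B_{E^*}$ such that*

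(i) *$f(x_0,z)+\varepsilon\alpha_n|g_n(z-x_0)|e\le_C0$ for all $n$;*

(ii) *for each $x\in X\setminus\{z\}$ there is $n$ with $f(z,x)+\varepsilon\alpha_n|g_n(x-z)|e\not\le_C0$.*

*Proof.* By Lemma 1.3, $\phi=\xi_e(f(x_0,\cdot))$ is lower semicontinuous and bounded below, and $\inf\phi<0$. Choose $\theta\in(0,1]$ such that $\rho=\theta\varepsilon\alpha_1\operatorname{diam}X$ satisfies $\inf\phi+2\rho\le0$. Apply Lemma 2.1 with

$$t_k=2^{-k}\theta\varepsilon\alpha_{k^2}/k.$$

List the functionals given by (1.1) for $H_1,H_2,\ldots$ consecutively, multiply them by $\theta$, and call the resulting sequence $(g_n)$. The $k$ functionals belonging to $H_k$ have indices at most $k^2$. Hence $p=\varepsilon\sup_n\alpha_n|g_n|$ satisfies $t_kd_{H_k}\le2^{-k}p$, and

$$\phi(x)+p(x-z)>\phi(z),\qquad \forall x\in X\setminus\{z\}. \tag{2.3}$$

Since $p\le\rho$ on $X-X$, we get $\phi(z)+p(z-x_0)\le\inf\phi+2\rho\le0$. This gives (i). For $x\ne z$, (A2) and (2.3) yield

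$$\xi_e(f(z,x))\ge\phi(x)-\phi(z)>-p(x-z).$$

So $\xi_e(f(z,x))>-\varepsilon\alpha_n|g_n(x-z)|$ for some $n$, which is (ii). □

As a consequence we obtain an existence theorem of Takahashi type.

**Corollary 2.3.** *Let $E$ have the GPCP and let $f$ satisfy (A1)–(A4). Suppose that, for every sequence $(g_n)$ in $B_{E^*}$ and every $x\in X$ which does not solve the VEP, there is $y\in X\setminus\{x\}$ with*

$$f(x,y)+\alpha_n|g_n(y-x)|e\le_C0,\qquad\forall n. \tag{2.4}$$

*Then the VEP has a solution.*

*Proof.* Otherwise, apply Theorem 2.2 with $\varepsilon=1$ and any $x_0$. Then (2.4) at $x=z$ contradicts (ii). □

*Remark 2.4.* Suppose that $E$ has only the PCP. If all closed subspaces of finite codimension are allowed as $H_k$, the proof of Lemma 2.1 still works, because the cascade constructed there is then full. This gives (2.1) with a seminorm $q=\sum t_kd_{H_k}$ such that $c_n(q)\to0$, at a rate depending on $X$ and $\phi$. This variant is in the spirit of [7, 8], and we use it only for comparison in Corollary 4.3.

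## 3. Preduals of James Tree Spaces

Let $m_0,m_1,\ldots$ be integers, each at least $2$. Let $T$ be the tree of finite sequences $(i_0,\dots,i_{n-1})$ with $1\le i_l\le m_l$, ordered by extension $\preceq$, with root $\emptyset$. The *meet* of finitely many nodes is their longest common initial part. A *segment* is a set $[s,t]=\{u:s\preceq u\preceq t\}$ with $s\preceq t$, and $T_s=\{t:s\preceq t\}$.

For finitely supported $y:T\to\mathbb R$, put $y(S)=\sum_{t\in S}y(t)$, $\tilde y(t)=y([\emptyset,t])$ and

$$\|y\|_J=\sup\Bigl\{\Bigl(\sum_i y(S_i)^2\Bigr)^{1/2}:S_i\text{ pairwise disjoint segments}\Bigr\}.$$

Let $J_*(T)$ be the closed span of the coordinate functionals in the dual of this normed space. Its elements are functions $x\in c_0(T)$, with

$$\|x\|_\infty\le\|x\|=\sup\{\langle x,y\rangle:\|y\|_J\le1\}.$$

For $m_n\equiv2$, this is the predual of the James tree space [10, 11], which is known to have the PCP and to fail the RNP [12]. For the countably branching tree, the corresponding space fails the PCP [13].

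We need two elementary estimates. For pairwise disjoint segments $S_i$,

$$\Bigl\|\sum\lambda_i1_{S_i}\Bigr\|\le\Bigl(\sum\lambda_i^2\Bigr)^{1/2}. \tag{3.1}$$

Also,

$$\|y\|_J\le2\,\|\tilde y\|_\infty\,|\operatorname{supp}y|^{1/2}. \tag{3.2}$$

Indeed, $|y(S)|\le2\|\tilde y\|_\infty$ for every segment $S$, and at most $|\operatorname{supp}y|$ disjoint segments meet the support.

Call $R\subset T$ *connected* if it has a least element $s$, called its *top*, and contains $[s,t]$ for all $t\in R$. The next lemma is a standard fact about subtrees of a tree.

**Lemma 3.1.** *Let $\mathcal F$ be a family of connected sets whose tops lie in a finite set. If every pairwise disjoint subfamily has at most $N$ members, then some set of at most $N$ nodes meets every member of $\mathcal F$.*

*Proof.* Select a member whose top has maximal length. Every member meeting it contains this top. Discard all members containing this top, and repeat. The selected members are pairwise disjoint, and their tops form the required set. □

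The following lemma compares the norm with the supremum norm on a slice. It is related to the asymptotic uniform convexity proved by Girardi [14], but it involves only one functional.

**Lemma 3.2.** *Let $\|g\|_J\le1$, $n=|\operatorname{supp}g|$ and $\eta,\tau>0$. If $x,x'$ lie in the unit ball of $J_*(T)$ and $\langle x,g\rangle,\langle x',g\rangle\ge1-\eta$, then*

$$\|x-x'\|\le8\sqrt\eta+4\tau\sqrt n+\tau^{-2}\|x-x'\|_\infty. \tag{3.3}$$

*Proof.* Let $\|y\|_J\le1$. By Lemma 3.1, some set $P$ with $|P|\le\tau^{-2}$ meets every segment $S$ with $|y(S)|>\tau$. For $t\in P$, let $S_t$ be the longest segment ending at $t$ which contains no other node of $P$. Put $y_1(t)=y(S_t)$ on $P$ and $y_1=0$ elsewhere. Then $\sum_t|y_1(t)|\le\tau^{-2}$.

Let $v=y-y_1$. Each $\tilde v(t)$ is either zero or the sum of $y$ over a segment missing $P$. Hence $\|\tilde v\|_\infty\le\tau$, and $|v(S)|\le2\tau$ for all segments. Also, $v(S)=y(S)$ if $S$ misses $P$. Therefore

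$$\|v\|_J^2\le1+4\tau^2|P|\le5.$$

In a disjoint family of segments, at most $n$ meet $\operatorname{supp}g$. Treating these separately from the others, we obtain

$$\|g+\lambda v\|_J\le(1+5\lambda^2)^{1/2}+2\tau|\lambda|\sqrt n.$$

Pairing with $x$ and taking $\lambda=\pm\sqrt\eta$ gives $|\langle x,v\rangle|\le4\sqrt\eta+2\tau\sqrt n$. The same holds for $x'$. Since $|\langle x-x',y_1\rangle|\le\tau^{-2}\|x-x'\|_\infty$, (3.3) follows. □

**Theorem 3.3.** *The space $J_*(T)$ always has the PCP and fails the RNP. It has the GPCP if and only if $\sup_nm_n<\infty$.*

*Proof.* In Steps 1–3 we assume that $(A_k)$ is a $\delta$-cascade and that either it is full or $d=\sup m_n<\infty$. We derive a contradiction. By Lemma 1.2(ii), this proves the PCP as well as the GPCP for bounded branching.

*Step 1. Reduction to the supremum norm.* After rescaling, $\sup_{A_1}\|\cdot\|=1$. Put $\eta=(\delta/24)^2$, and choose $a\in A_1$ and $g$ with $\|g\|_J\le1$ and $\langle a,g\rangle\ge1-\eta$. By Lemma 1.2(i), we may replace $A_k$ by $A_{k+1}\cap(a+\ker g)$. Now apply Lemma 3.2 with $4\tau\sqrt n=\delta/3$. We obtain $\beta>0$ such that, in the new cascade, which lies in the unit ball,

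$$x,x'\in A_1,\quad\|x-x'\|\ge\delta\quad\Longrightarrow\quad\|x-x'\|_\infty\ge4\beta. \tag{3.4}$$

*Step 2. The basic move.* A *region* is a set $R=T_s$, or $R=T_s\setminus T_u$ with $s\prec u$. Put $y_R=1_{\{s\}}$ in the first case and $y_R=1_{\{s\}}-1_{\{u\}}$ in the second. Regions are connected, and $\tilde y_R=1_R$. Write $x[R]=\langle x,y_R\rangle$.

Let $a\in A_k$, and let $y$ be finitely supported with $\|\tilde y\|_\infty\le1$. Call a region $R$ *heavy* if $|a[R]|>\beta$. For $N$ disjoint heavy regions, (3.2) applied to a signed sum of the $y_R$ gives $N\beta\le2\sqrt{2N}$. Since $a\in c_0(T)$, the tops of heavy regions lie in a finite set. By Lemma 3.1, some set $Q_0$ of at most $8\beta^{-2}$ nodes meets all heavy regions.

Let $Q_1$ consist of the meets of pairs of nodes, possibly equal, from $Q_0\cup\operatorname{supp}y\cup\{\emptyset\}$. This set is closed under meets. Let $Q$ be $Q_1$ together with all immediate successors of its nodes. Then $Q$ is finite, and in the case of bounded branching

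$$|Q|\le(d+1)\bigl(8\beta^{-2}+|\operatorname{supp}y|+1\bigr)^2. \tag{3.5}$$

Suppose that the cascade is full or that $k\ge|Q|$. By (1.3) and (3.4), there are $b\in A_{k+1}$ and $t\notin Q$ such that

$$b=a\ \text{ on }Q,\qquad|b(t)-a(t)|\ge4\beta.$$

Let $s$ be the node of $[\emptyset,t]$ immediately after the last node of $Q_1$ on this segment. Then $s\in Q$. If $T_s$ misses $Q_1$, put $R=T_s$. Otherwise, $T_s\cap Q_1$ has a least element $u\notin[s,t]$, and we put $R=T_s\setminus T_u$.

In either case $R$ contains $t$ and misses $Q_1$. The set $R'=R\cap T_t$ is a region, equal to $T_t$ or $T_t\setminus T_u$. Neither $R$ nor $R'$ is heavy. Since $b=a$ on $Q$, it follows that

$$|b[R]|\le\beta,\qquad|b[R']|\ge3\beta.$$

As $R$ is connected and misses $\operatorname{supp}y$, the function $\tilde y$ has a constant value $c$ on $R$. Let $\sigma$ be the sign of $b[R']$, and put

$$y'=y-(c+\sigma)y_R+2\sigma y_{R'}.$$

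Then $\tilde y'$ equals $\tilde y$ off $R$, equals $-\sigma$ on $R\setminus R'$, and equals $\sigma$ on $R'$. Moreover, $\langle b,y\rangle=\langle a,y\rangle$. Consequently,

$$\|\tilde y'\|_\infty\le1,\qquad|\operatorname{supp}y'|\le|\operatorname{supp}y|+3,\qquad\langle b,y'\rangle\ge\langle a,y\rangle+4\beta. \tag{3.6}$$

*Step 3. Iteration.* Fix $N$ with $4\beta N>2\sqrt{3N}$. Start with $y=0$ and any $a\in A_k$. In the case of bounded branching, take $k\ge(d+1)(8\beta^{-2}+3N+1)^2$. By (3.5) and (3.6), Step 2 can be performed $N$ times. It produces $b$ in the unit ball and $y$ with $\|\tilde y\|_\infty\le1$, $|\operatorname{supp}y|\le3N$ and $\langle b,y\rangle\ge4\beta N$. This contradicts (3.2).

*Step 4. Unbounded branching.* Suppose that $\sup m_n=\infty$, and choose $n_1<n_2<\cdots$ with $m_{n_k}>k^24^k$. Put $b_s=1_{[\emptyset,s]}$ and

$$D_k=\{b_s+u:s\text{ has length }n_k,\ \|u\|\le1-2^{1-k}\}.$$

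Let $b_s+u\in D_k$ and $H\in\mathcal H_k$, and write $m=m_{n_k}$. Choose nodes $t_1,\dots,t_m$ of length $n_{k+1}$ extending distinct immediate successors of $s$.

The vectors $w_i=b_{t_i}-b_s$ are indicators of disjoint segments. By (3.1), $\sum_i|g(w_i)|\le\sqrt m$ for every functional $g$ of norm at most one. Hence, by (1.1), some $i$ satisfies

$$d_H(w_i)\le k/\sqrt m<2^{-k}.$$

Take $h\in H$ with $\|h-w_i\|<2^{-k}$. Then $b_s+u+h\in D_{k+1}$ and $\|h\|\ge1/2$. So the sets $\bigcup_{j\ge k}D_j$ form a cascade, and the GPCP fails.

*Step 5. Failure of the RNP.* We recall the standard argument. For $s\in T$, let $W_l(s)$ be the set of extensions of $s$ by $l$ entries from $\{1,2\}$, and put

$$x_s=b_s+\sum_{l\ge1}2^{-l}1_{W_l(s)}.$$

By (3.1), the series converges and the vectors $x_s$ form a bounded set. Each $x_s$ is the midpoint of $x_{s1}$ and $x_{s2}$, and both are at distance at least $1/2$ from it. So every slice of this set has diameter at least $1/2$. □

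## 4. Equivalences

In this section we prove that the GPCP is necessary for the results of Section 2, however slowly the weights decrease. It remains necessary for Lipschitz scalar functions, even if the perturbation may be multiplied by any constant. The idea of arranging finite sets in uniformly separated layers is modeled on constructions in spaces without the RNP, such as that of Huff and Morris [15].

**Theorem 4.1.** *Suppose that $E$ fails the GPCP. Then there are a nonempty closed bounded set $X\subset E$ and a Lipschitz function $\phi:X\to\mathbb R$ with the following property. For every $z\in X$ and every continuous seminorm $p$ with $c_n(p)=O(\alpha_n)$, there is $x\in X$ such that*

$$\phi(x)+p(x-z)<\phi(z). \tag{4.1}$$

*Proof.* Let $(A_k)$ be a $\delta$-cascade in $B_E$.

*Step 1. Avoiding a finite set.* Let $a\in A_k$, $H\in\mathcal H_k$ and $l\ge k$, and let $F\subset E$ be finite. We claim that some $b\in A_l\cap(a+H)$ satisfies $\operatorname{dist}(b,F)\ge\delta/2$.

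By Lemma 1.2(i), there is $a'\in A_j\cap(a+H)$ with $j\ge l+|F|$. For $y\in F$, choose $h_y\in B_{E^*}$ with $h_y(a'-y)=\|a'-y\|$. Apply (1.3) at $a'$ to the subspace $H\cap\bigcap_y\ker h_y$. The resulting point $b$ satisfies $\|b-y\|\ge h_y(b-y)=\|a'-y\|$. Hence $\delta\le\|b-a'\|\le2\|b-y\|$, as claimed.

*Step 2. The layers.* Choose $k_1<k_2<\cdots$ with $\alpha_{k_j}\le4^{-j}$. We construct nonempty finite sets $Z_j\subset A_{k_j}$, at mutual distance at least $\delta/2$, such that

$$\forall a\in Z_j,\ \forall H\in\mathcal H_{k_j},\quad\exists b\in Z_{j+1}:\quad d_H(b-a)<4^{-j}. \tag{4.2}$$

Let $Z_1$ be a singleton. Given $Z_1,\dots,Z_j$, let $F$ be their union and fix $a\in Z_j$. Consider the sets

$$\Bigl\{(g_i)\in(B_{E^*})^{k_j}:\sum_i|g_i(b-a)|<4^{-j}\Bigr\},\qquad b\in A_{k_{j+1}},\quad\operatorname{dist}(b,F)\ge\delta/2.$$

They are relatively weak\* open, and by Step 1 they cover the weak\* compact set $(B_{E^*})^{k_j}$. Choose a finite subcover for each $a\in Z_j$, and let $Z_{j+1}$ consist of all points $b$ used. Then (4.2) follows from (1.1).

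*Step 3. The set and the function.* Put $Z=\bigcup_jZ_j$. Choose $0<\kappa_j\le4^{-j-1}$ such that $8\kappa_j\le\|a-a'\|$ whenever $a\in Z_j$ and $a'\in Z\setminus\{a\}$.

Call a sequence $(a_i)$ *admissible* if $a_i\in Z_{j_i}$ with $j_i\ge i$ for all $i$. For such a sequence define $w_1=1$, $w_{i+1}=w_i\kappa_{j_i}$, and

$$x=\sum_iw_ia_i,\qquad\phi(x)=\sum_iw_i2^{-j_i}. \tag{4.3}$$

Let $X$ be the set of all these points $x$. It is nonempty and bounded.

Suppose that two admissible sequences, giving $x$ and $x'$, first differ at place $i$. Let their entries there be $a\in Z_j$ and $a'\in Z_{j'}$. They have the same $w_i$, and in the first sequence $\sum_{l>i}w_l\le2w_i\kappa_j$, with a similar bound for the second. Therefore

$$\begin{aligned}
\|x'-x-w_i(a'-a)\|&\le2w_i(\kappa_j+\kappa_{j'}),\\
|\phi(x')-\phi(x)-w_i(2^{-j'}-2^{-j})|&\le w_i(\kappa_j+\kappa_{j'}).
\end{aligned} \tag{4.4}$$

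In particular,

$$\|x'-x\|\ge\tfrac12w_i\|a'-a\|. \tag{4.5}$$

So the representation (4.3) is unique and $\phi$ is well defined. Since $|2^{-j'}-2^{-j}|\le\|a'-a\|/\delta$, (4.4) and (4.5) show that $\phi$ is Lipschitz.

Every Cauchy sequence in $Z$ is eventually constant. By (4.5) and induction on $i$, the $i$th entries along a Cauchy sequence in $X$ are eventually constant for each $i$. The limiting entries form an admissible sequence, whose sum is the limit. Thus $X$ is closed.

*Step 4. Descent.* Let $z\in X$ have entries $a_i\in Z_{j_i}$, and let $c_n(p)\le M\alpha_n$ for all $n$, where $M>0$. Fix $i$, and write $j=j_i$ and $a=a_i$.

There is $H\in\mathcal H_{k_j}$ on which $p\le2M4^{-j}\|\cdot\|$. Take $b\in Z_{j+1}$ as in (4.2), and $h\in H$ with $\|b-a-h\|<4^{-j}$. Then $\|h\|\le3$. Replacing the $i$th entry of $z$ by $b$ gives a point $x\in X$. By (4.4),

$$\phi(x)-\phi(z)\le w_i\bigl(4^{-j}-2^{-j-1}\bigr),\qquad p(x-z)\le w_i\bigl(6M+2c_1(p)\bigr)4^{-j}.$$

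Since $j\ge i$, (4.1) holds when $i$ is large enough. □

We can now state the main result.

**Theorem 4.2.** *Let $E$ be a real Banach space, and let $(\alpha_n)$ be a positive nonincreasing sequence tending to zero. Fix $Y$, $C$ and $e$ as in Section 1. The following statements are equivalent.*

(a) *$E$ has the GPCP.*

(b) *The conclusion of Theorem 2.2 holds for every nonempty closed bounded $X\subset E$, every $f$ satisfying (A1)–(A4), and every $x_0\in X$ which does not solve the VEP.*

(c) *For every such $X$ and $f$, the descent hypothesis of Corollary 2.3 implies that the VEP has a solution.*

(d) *For every Lipschitz function $\phi$ on a nonempty closed bounded set $X\subset E$, there are $z\in X$ and a continuous seminorm $p$ with $c_n(p)=O(\alpha_n)$ such that $\phi(x)+p(x-z)\ge\phi(z)$ for all $x\in X$.*

*Consequently, if (b), (c) or (d) holds for one such sequence $(\alpha_n)$, then all three hold for every such sequence.*

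*Proof.* Theorem 2.2 gives (a)⇒(b), the proof of Corollary 2.3 gives (b)⇒(c), and Theorem 4.1 gives (d)⇒(a).

Assume (c), and suppose that (d) fails for some $X$ and $\phi$. The bifunction $f(x,y)=(\phi(y)-\phi(x))e$ satisfies (A1)–(A4). For $g_n\in B_{E^*}$, the seminorm $p=\sup_n\alpha_n|g_n|$ satisfies $c_n(p)\le\alpha_n$. Hence for every $x\in X$ there is $y\in X$ with $\phi(y)+p(y-x)<\phi(x)$. This gives $y\neq x$ and (2.4).

By (c), the VEP has a solution, that is, $\phi$ has a minimizer. Then (d) holds for $\phi$ with $p=0$, a contradiction. The last assertion follows because (a) does not involve the weights. □

**Corollary 4.3.** *Let $T$ be a tree as in Section 3.*

(i) *If $(m_n)$ is bounded, then $J_*(T)$ satisfies (b)–(d) for every positive nonincreasing null sequence of weights, although it fails the RNP.*

(ii) *If $(m_n)$ is unbounded, then $J_*(T)$ satisfies (b)–(d) for no such sequence, although (d) holds when the rate is replaced by the requirement $c_n(p)\to0$. Moreover, $J_*(T)$ is not isomorphic to a subspace of the predual of the dyadic James tree space.*

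*Proof.* Combine Theorems 3.3 and 4.2 with Remark 2.4. The last statement holds because the GPCP is an isomorphic property inherited by closed subspaces. □

## References

[1] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[2] A. H. Hamel, "Phelps' lemma, Daneš' drop theorem and Ekeland's principle in locally convex spaces," *Proceedings of the American Mathematical Society*, vol. 131, pp. 3025–3038, 2003.

[3] J.-H. Qiu, "Local completeness, drop theorem and Ekeland's variational principle," *Journal of Mathematical Analysis and Applications*, vol. 311, pp. 23–39, 2005.

[4] S. Eshghinezhad and M. Fakhar, "Vectorial form of Ekeland-type variational principle in locally convex spaces and its applications," *Fixed Point Theory and Applications*, vol. 2010, 2010.

[5] C. Stegall, "Optimization of functions on certain subsets of Banach spaces," *Mathematische Annalen*, vol. 236, pp. 171–176, 1978.

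[6] N. Ghoussoub and B. Maurey, "$G_\delta$-embeddings in Hilbert space," *Journal of Functional Analysis*, vol. 61, pp. 72–97, 1985.

[7] N. Ghoussoub and B. Maurey, "$H_\delta$-embeddings in Hilbert space and optimization on $G_\delta$-sets," *Memoirs of the American Mathematical Society*, vol. 62, no. 349, 1986.

[8] R. Deville and N. Ghoussoub, "Perturbed minimization principles and applications," in *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 393–435, North-Holland, Amsterdam, 2001.

[9] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," *Transactions of the American Mathematical Society*, vol. 303, pp. 517–527, 1987.

[10] R. C. James, "A separable somewhat reflexive Banach space with nonseparable dual," *Bulletin of the American Mathematical Society*, vol. 80, pp. 738–743, 1974.

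[11] J. Lindenstrauss and C. Stegall, "Examples of separable spaces which do not contain $\ell_1$ and whose duals are non-separable," *Studia Mathematica*, vol. 54, pp. 81–105, 1975.

[12] J. Bourgain and H. P. Rosenthal, "Geometrical implications of certain finite dimensional decompositions," *Bulletin de la Société Mathématique de Belgique, Série B*, vol. 32, pp. 57–82, 1980.

[13] N. Ghoussoub, B. Maurey, and W. Schachermayer, "A counterexample to a problem on points of continuity in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 99, pp. 278–282, 1987.

[14] M. Girardi, "The dual of the James tree space is asymptotically uniformly convex," *Studia Mathematica*, vol. 147, pp. 119–130, 2001.

[15] R. E. Huff and P. D. Morris, "Geometric characterizations of the Radon–Nikodým property in Banach spaces," *Studia Mathematica*, vol. 56, pp. 157–164, 1976.
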